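# The Number of Greedy Steps in Relational Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational Modified Policy Iteration (RMPI) solves all instances of a relational Markov decision process at once, by alternating greedy steps with an inexact form of policy evaluation. For non-negative rewards it is known to need no more greedy steps than value iteration. This paper studies how far that guarantee can be improved. First we consider domains whose state-action pairs are well-quasi-ordered by embedding, which include all domains with only unary predicates. There, finitely many greedy steps suffice for all instances together, after which evaluation alone converges to the optimal value function. This fails if evaluation is exact. We then prove two lower bounds. They hold for any number of evaluation steps, for the algorithm as specified and for implementations that simplify diagrams conservatively. With unary predicates, the number of greedy steps needed is not bounded by any computable function of the domain. With one binary predicate, infinitely many can be needed, and the error can be within any factor $1-\eta$ of the error of value iteration after equally many greedy steps.

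## 1 Introduction

A Relational Markov Decision Process (RMDP) describes a family of planning problems that share their dynamics and differ in their objects. Symbolic value iteration (VI) solves the whole family together (Boutilier et al., 2001; Kersting et al., 2004; Wang et al., 2008), and approximate policy iteration has also been lifted to this setting (Sanner & Boutilier, 2006). Wang and Khardon (2007) gave a convergent lifted algorithm, Relational Modified Policy Iteration (RMPI), based on First Order Decision Diagrams (FODD). They observed that its evaluation step may overestimate the value of a policy, and proved that its $n$th iterate is nevertheless at least as good as the $n$th iterate of VI. Later work has studied the complexity of reasoning with FODDs (Hescott & Khardon, 2015) and lifted model checking (Yang et al., 2022). To our knowledge, the comparison with VI is still the only published convergence rate for RMPI.

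That rate gives no credit to the evaluation steps. In a finite MDP they clearly help, because after finitely many greedy steps the policy is optimal and evaluation does the rest (Puterman, 1994). But the known bounds on the number of greedy steps grow with the state space (Ye, 2011; Scherrer, 2013), so they say nothing about infinitely many instances at once. Wang and Khardon asked how relational VI and policy iteration compare in speed, whether convergence can be detected from the structure of the policy, and what happens if the policy is held fixed during evaluation.

In this paper we give an improved guarantee and lower bounds that limit it. If the state-action pairs of a domain are well-quasi-ordered, RMPI needs only finitely many greedy steps (Theorem 1). This covers every domain with unary predicates, as well as the standard logistics domain. The gain comes from the overestimate: with exact evaluation it fails even for a single unary predicate (Theorem 2).

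The lower bounds for RMPI apply to the algorithm as specified and to the conservative simplifications defined in Section 3. With one binary predicate, the comparison with VI cannot be improved by any constant factor (Theorem 3). For two large families of graph classes, well-quasi-ordering is exactly the dividing line (Corollary 1). For unary domains the number of greedy steps is finite but has no computable bound (Theorem 4), so no test can always recognize that evaluation alone will finish the job (Corollary 2). All results on RMPI also hold when the policy is held fixed during evaluation.

Several ingredients come from earlier work. Well-quasi-orders are a standard way to prove termination of symbolic backward search (Abdulla et al., 1996; Finkel & Schnoebelen, 2001). Those proofs use an increasing chain of upward closed sets. The policies of RMPI need not form such a chain, so we use a compactness argument. Chains of states on which policy iteration corrects one state at a time are folklore; Lesner and Scherrer (2013) use one for approximate modified policy iteration. Simulating zero tests by resets, so that cheating destroys tokens, follows Dufourd et al. (1998) and Mayr (2003). We add a random audit that lets a discounted reward detect the loss of a single token.

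Sections 2 and 3 describe the model and the algorithm. Section 4 proves the upper bound, Section 5 proves the lower bounds, and Section 6 lists open questions.

## 2 Relational Markov Decision Processes

We use the model of Wang et al. (2008). A *domain* has a finite vocabulary of predicates and constants, and its states are finite nonempty interpretations. By default every such interpretation is a state, but we allow any class of states closed under isomorphism and under transitions. A domain is *unary* if no predicate has arity above one. The truth assignment to the nullary predicates is the *mode* of a state. Our examples name the modes they use; any other assignments are absorbing and have reward 0.

A FODD is a decision diagram whose nodes test atoms or equalities and whose leaves carry numbers. In a given state, a valuation of the variables selects a leaf. The value of the diagram is the maximum over all valuations. The reward $R$ is a FODD with non-negative leaves.

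There are finitely many action schemas, and an *action* is a schema applied to objects of the state. It chooses randomly among finitely many deterministic alternatives. The probabilities are given by quantifier-free conditions on the action's arguments. The next truth value of an atom is a quantifier-free formula in the arguments of the atom and of the action.

For a discount factor $0<\gamma<1$, write

$$Q_V(s,a)=R(s)+\gamma\sum_{s'}Pr(s'|s,a)V(s'),\qquad TV(s)=\max_a Q_V(s,a).$$

The optimal value function $V^*$ is the bounded fixed point of $T$. An action $a$ is *optimal* in $s$ if $Q_{V^*}(s,a)=V^*(s)$. The iterates of VI are $V_n^{VI}=T^nR$, and

$$\|V^*-V_n^{VI}\|\le\gamma^n\|V^*-R\|. \tag{1}$$

The norm is always the supremum over states of all sizes.

Given a FODD for $V$ and a schema $A(\vec x)$, regression produces a *$Q$-diagram*. It contains a copy of $V$ for each alternative, with separate variables. In each copy, a valuation reaches the leaf it would reach in the corresponding next state. The copies are weighted by $\gamma$ and the probabilities, and added to $R$. If we bind $\vec x$ to the arguments of an action $a$ and maximize over the other variables, we obtain $Q_V(s,a)$ (Wang et al., 2008).

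## 3 Relational Modified Policy Iteration

A *policy* is a FODD whose leaves also carry parameterized actions. It executes the action of a maximizing valuation. The algorithm of Wang and Khardon (2007), without its stopping test, is as follows.

**Procedure 1** *RMPI*

1. *Start with the value function $V_0=R$.*
2. *For $n=1,2,\ldots$ do:*

   (a) *(Greedy step) Compute the $Q$-diagram of each schema and label its leaves with that schema. Take the maximum of these diagrams, valuation by valuation, breaking ties arbitrarily.*

   (b) *(Evaluation steps) Repeat $m_n$ times: replace each leaf of the current policy, labeled $A(\vec y)$, by the $Q$-diagram of $A(\vec y)$. Use fresh variables apart from $\vec y$, and label the new leaves $A(\vec y)$.*

   (c) *Let $V_n$ be the current value function.*

Each step computes its $Q$-diagrams from the current value function. Its output serves as both the next value function and the next policy. In the *fixed-policy variant*, all evaluation steps of an iteration use the policy returned by its greedy step. A *run* is an execution of either variant with any schedule $m_n\ge0$. We number the steps $t=1,2,\ldots$, write $(y^t,\pi^t)$ for the output of step $t$, and put $y^0=R$.

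### 3.1 The Menu of a Policy

Consider a policy with the rules $q_1(x)\to A_1(x)$ and $q_2(x)\to A_2(x)$, where the first has the higher value. In the state $\{q_1(1),q_2(2)\}$ it executes $A_1(1)$. An evaluation step erases the old values, so it considers both $A_1(1)$ and $A_2(2)$.

We therefore define the *menu* $M_\pi(s)$ to be the set of actions reached in $\pi$ by all valuations in $s$, whether maximizing or not. A policy is *complete* if its menu contains an optimal action in every state.

An *embedding* of a state $s'$ in a state $s$ is an injection on objects that preserves the constants and the truth values of all atoms. We write $(s',a')\preceq(s,a)$ if some embedding of $s'$ in $s$ takes $a'$ to $a$.

**Lemma 1** *(a) An evaluation step applied to $V$ and $\pi$ returns the function $s\mapsto\max_{a\in M_\pi(s)}Q_V(s,a)$, and its output has the same menus as $\pi$.*

*(b) If $(s',a')\preceq(s,a)$ and $a'\in M_\pi(s')$, then $a\in M_\pi(s)$.*

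*Proof:* (a) A valuation of the output consists of a valuation of $\pi$ and a valuation of the fresh variables. The first selects an arbitrary $a\in M_\pi(s)$, and maximizing over the second gives $Q_V(s,a)$.

(b) Composing a valuation with an embedding does not change the leaf it reaches. ∎

### 3.2 Simplifying the Diagrams

Implementations reduce their diagrams. We allow a step to return any policy that has the same value as the literal output and whose menu, in every state, still contains an action attaining the maximum computed in that step. Pruning may create leaves with value 0 and no action. These contribute nothing to menus and are left unchanged by evaluation. The upper bound needs no other assumption.

A lower bound needs more, because an implementation that put every action on every menu would turn each evaluation step into a greedy step. Say that a diagram is *flat* in a mode if all valuations, in all states of that mode, reach the same value. A run is *conservative* if each step returns a policy such that

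- no menu contains an action missing from the corresponding menu of the literal output, and
- the policy is flat in every mode in which the literal output is flat.

Procedure 1 as written is conservative. So are reductions that preserve the leaf reached by each valuation, and so is the redirection of dominated edges to a zero leaf, provided flat modes are left alone. A reduction that drops a test may enlarge a menu, and our lower bounds do not cover it when it does.

The next lemma includes the guarantee of Wang and Khardon (2007) and extends it to the fixed-policy variant.

**Lemma 2** *In any run, if step $t$ belongs to iteration $n$, then $y^{t-1}\le y^t$ and $V_n^{VI}\le y^t\le V_t^{VI}\le V^*$.*

*Proof:* By Lemma 1(a), $y^t(s)=\max_{a\in D_t(s)}Q_{y^{t-1}}(s,a)$, where $D_t(s)$ is either a menu or the set of all actions.

The set $D_{t+1}(s)$ contains an action $a$ attaining this maximum. This is clear if step $t+1$ is greedy, and it holds by assumption if that step uses $\pi^t$. In the remaining case both steps use the same fixed policy, so $D_{t+1}=D_t$. Hence $y^t\ge y^{t-1}$ implies

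$$y^{t+1}(s)\ge Q_{y^t}(s,a)\ge Q_{y^{t-1}}(s,a)=y^t(s).$$

Since $y^1=TR\ge R$, the sequence is non-decreasing. It follows that $y^t\ge TV_{n-1}$ throughout iteration $n$, which gives $y^t\ge V_n^{VI}$ by induction. The upper bounds follow from $y^t\le Ty^{t-1}$ and $R\le V^*$. ∎

## 4 Convergence in Well-Quasi-Ordered Domains

A quasi-order is a *well-quasi-order* (wqo) if every subset $X$ has a finite subset $B$ such that each element of $X$ lies above an element of $B$. A domain is *wqo* if $\preceq$ is a wqo on its state-action pairs.

Every unary domain is wqo. Up to isomorphism, a pair $(s,a)$ is determined by two pieces of data. The first has finitely many possible values: the mode, the schema, and the unary types of and equalities among the arguments and constants. The second is a vector counting the other objects of each unary type. Increasing the counts moves a pair upward in $\preceq$, and $\mathbb N^d$ is wqo (Dickson, 1913).

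Further examples come from graphs. A class of finite graphs is *labeled wqo* if, for every finite set of labels, its vertex-labeled graphs are wqo under label-preserving induced embeddings. Ding (1992) proved that every class excluding some path as a subgraph is labeled wqo. In the logistics domain (Boutilier et al., 2001), each box is on one truck or in one city, and each truck is in one city. These relations form a forest with no path on six vertices, and the sorts of the endpoints determine the meaning of each edge. Sorts, constants, the mode, the schema and its arguments can all be recorded in labels. Hence this domain is wqo on its legal states.

The key fact is that optimal actions for small states supply an optimal action for every state, however ties are broken. Fix one representative of each isomorphism class of states. A *$k$-selection* chooses an optimal action $f(s')$ for each representative $s'$ with at most $k$ objects.

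**Lemma 3** *For every wqo domain there is a $k$ with the following property. For every $k$-selection $f$, every state $s$ has an optimal action $a$ such that $(s',f(s'))\preceq(s,a)$ for some representative $s'$ with at most $k$ objects.*

*Proof:* Suppose that for each $k$ some $k$-selection $f_k$ fails. There are countably many representatives, and each has finitely many actions. By diagonalization there is a subsequence along which $f_k(s)$ is eventually constant for each representative $s$. Its eventual value $f(s)$ is optimal in $s$.

Apply the wqo property to the set of all pairs $(s,f(s))$. We obtain a finite set $B$ of representatives such that every $(s,f(s))$ lies above $(s',f(s'))$ for some $s'\in B$. For large $k$ in the subsequence, $f_k$ is defined on $B$ and agrees there with $f$. Then $f_k$ does not fail, since we can take $a=f(s)$. ∎

**Theorem 1** *For every wqo domain there is an $N$ such that, in every run, all policies produced in iteration $N$ or later are complete. For $n\ge N$,*

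$$\|V^*-V_n\|\le\gamma^{\,n+m_N+\cdots+m_n}\,\|V^*-R\|.$$

*If the $N$th greedy step is followed only by evaluation steps, then $y^t$ converges uniformly to $V^*$.*

*Proof:* Take $k$ from Lemma 3. There are finitely many states with at most $k$ objects, up to isomorphism. So there is a $\delta>0$ such that every non-optimal action $a$ in such a state $s$ has $Q_{V^*}(s,a)\le V^*(s)-\delta$. Choose $N\ge1$ with $\gamma^N\|V^*-R\|<\delta$.

Let step $t$ belong to iteration $N$ or later. In each state $s$, the menu of $\pi^t$ contains an action $a$ with $Q_{y^{t-1}}(s,a)=y^t(s)$. By Lemma 2 and (1),

$$Q_{V^*}(s,a)\ge y^t(s)>V^*(s)-\delta.$$

Thus the menus of $\pi^t$ contain a $k$-selection. By Lemma 3 and Lemma 1(b), $\pi^t$ is complete.

From iteration $N$ on, every step $t$ therefore maximizes in each state $s$ over a set containing an optimal action $a^*$. Hence

$$0\le V^*(s)-y^t(s)\le Q_{V^*}(s,a^*)-Q_{y^{t-1}}(s,a^*)\le\gamma\|V^*-y^{t-1}\|.$$

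Together with $\|V^*-V_{N-1}\|\le\gamma^{N-1}\|V^*-R\|$, this proves the remaining claims. ∎

With a constant schedule $m$, the guaranteed rate per iteration improves from $\gamma$ to $\gamma^{m+1}$. The theorem does not assume that an optimal policy has a finite diagram.

## 5 Lower Bounds

Our constructions share a gadget that makes them independent of tie-breaking. It has three modes.

- In *wait* the reward is $1-\gamma$, and the schema $Quit$ leads to *pension*.
- In *pension* the reward is $1-\gamma/3$. Every action keeps the mode with probability $1/3$ and otherwise leads to *dead*.
- The mode *dead* is absorbing and has reward 0.

Waiting forever and quitting are both worth 1, but over a finite horizon it is strictly better to quit at once. Indeed, after $t$ steps the values of *pension* and of quitting are, respectively,

$$z_t=1-(\gamma/3)^{t+1},\qquad q_t=1-\gamma(\gamma/3)^t,$$

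and these satisfy

$$q_0=1-\gamma,\qquad q_t=1-\gamma+\gamma z_{t-1},\qquad q_t<z_t<1. \tag{2}$$

### 5.1 Exact Policy Evaluation

By *exact MPI* we mean ordinary modified policy iteration on all ground states, started from $R$. Each iteration chooses a greedy action in every state and uses that action in all its evaluation steps. Theorem 1 fails for this algorithm.

**Theorem 2** *For every $\gamma$ there is a unary domain with a single unary predicate in which exact MPI has $\|V^*-V_n\|\ge(1-\gamma)\gamma^{n+1}$ for all $n\ge1$, for every schedule and every way of breaking ties.*

*Proof:* The unary predicate is $Token$, and the schemas are $Quit(x)$ and $Stay(x)$. A mode is a pair consisting of a phase and a flag. The phase follows the gadget, and $Stay$ leaves the phase *wait* unchanged. The flag is *on*, *low* or *off*, and adds $1-\gamma$, $(1-\gamma)^2$ or $0$ to the reward, respectively.

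The flags *low* and *off* are permanent. While the flag is *on*, an action whose argument is a token spends it, making $Token(x)$ false. An action whose argument is not a token changes the flag. It becomes *low* if the action is $Stay$ and the phase is *wait*, and *off* otherwise.

Let $u_t(k)=1-\gamma^{\min(t,k)+1}$. Then $u_t(k)\ge1-\gamma$, and $u_t(k)=1-\gamma+\gamma u_{t-1}(k-1)$ for $t,k\ge1$.

We first record the values after $t$ steps in the simpler states. With the flag *off*, the phases *pension* and *dead* have values $z_t$ and $0$. With the flag *on* and $k$ tokens they have values $z_t+u_t(k)$ and $u_t(k)$. This follows by induction on $t$, since spending a token is strictly greedy whenever one is left. In the mode (*wait*, *low*) the value is less than $q_t+1-\gamma$, because the phase contributes at most $q_t$ by (2) and the flag contributes less than $1-\gamma$.

We claim that throughout iteration $i$, every state of mode (*wait*, *on*) with $k\ge i$ tokens has $y^t=q_t+u_t(k)$. This holds for $y^0$, which we regard as iteration 0. Let $t$ be the greedy step of iteration $i\ge1$. The next state has the following value under $y^{t-1}$.

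| Action | Value of the next state |
|---|---|
| $Quit$ on a token | $z_{t-1}+u_{t-1}(k-1)$ |
| $Stay$ on a token | $q_{t-1}+u_{t-1}(k-1)$, by induction |
| $Quit$ on another object | $z_{t-1}$ |
| $Stay$ on another object | less than $q_{t-1}+1-\gamma$ |

By (2) the first row is strictly best. That action is used throughout the iteration, and the recurrences for $q_t$ and $u_t$ give the claim.

With $n$ tokens we therefore have $V_n\le 2-\gamma^{n+1}$. Playing $Stay$ forever, and spending the tokens first, earns $2-\gamma^{n+1}+(1-\gamma)\gamma^{n+1}$. ∎

Exact MPI has to discover separately, for each number of tokens, that staying is right. Once RMPI discovers this for a single token, Lemma 1(b) puts the action on the menu for every larger number.

### 5.2 Gated Domains

To slow down RMPI we must keep good actions off its menus. A domain is *gated* if it has the following form.

- Its modes are those of the gadget together with some *inner* modes, and the reward diagram tests only the mode.
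- $Quit$ has no arguments. In a *wait* state, every other action leads deterministically to a *wait* state or an inner state.
- Inner states lead only to inner states and have reward at least $(1-\gamma)/2$.

An inner state is *good* if its optimal value exceeds 1. For a *wait* state $s$, let $d(s)\ge1$ be the least number of actions that lead from $s$, through *wait* states, to a good inner state. If there is no such sequence, let $d(s)=\infty$.

**Lemma 4** *Consider a conservative run on a gated domain, and a wait state $s$ with $d(s)>n$. For every step $t$ of the first $n$ iterations, $M_{\pi^t}(s)=\{Quit\}$ and $y^t(s)=q_t<1$. If $d(s)$ is finite, then $V^*(s)>1$ and none of these policies is complete.*

*Proof:* First, the diagram of $y^t$ is flat in *pension* and in *dead*, with values $z_t$ and $0$. This holds for $R$. If it holds for $y^{t-1}$, then in these two modes every valuation of every $Q$-diagram reaches the stated values. So the literal output of step $t$ is flat there, and a conservative run keeps it flat. It follows that at step $t$ the $Q$-diagram of $Quit$ is flat in *wait*, with value $q_t$.

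Next, on inner states $V^*\ge1/2$, and hence $V^*\ge R+\gamma/2$. Inner states are closed under transitions, so applying $T^{t-1}$ gives $V^*\ge V_{t-1}^{VI}+\gamma^t/2$ there. By Lemma 2, an inner state $s'$ that is not good satisfies

$$y^{t-1}(s')\le1-\gamma^t/2<z_{t-1}. \tag{3}$$

We now prove the first claim by induction on the iteration $i$, for all *wait* states $s$ with $d(s)>i$. Let $t$ be the greedy step of iteration $i$, and let $s'$ be the result of an action $a\ne Quit$ in $s$.

- If $s'$ is inner, then it is not good, because $d(s)>1$. So (3) applies.
- If $s'$ is a *wait* state, then $d(s')>i-1$, so $y^{t-1}(s')=q_{t-1}<z_{t-1}$. For $i=1$ this uses $y^0(s')=q_0$.

In both cases $Q_{y^{t-1}}(s,a)<q_t$ by (2). Thus every valuation in $s$ reaches $q_t$ in the $Q$-diagram of $Quit$, and less in every other $Q$-diagram. The maximum therefore has menu $\{Quit\}$ and value $q_t$ in $s$. The evaluation steps of the iteration preserve the claim, by Lemma 1(a) and because the run is conservative.

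Finally, suppose $d=d(s)$ is finite. Following a shortest route to a good state earns more than $(1-\gamma^d)+\gamma^d=1$. Since $Q_{V^*}(s,Quit)=1$, quitting is not optimal. ∎

### 5.3 Domains with a Binary Predicate

Let $\mathcal C$ be a class of finite graphs. A *domain over $\mathcal C$* has one binary predicate, the edge relation, which never changes. Its other predicates are unary or nullary, and its states are all interpretations whose graph is in $\mathcal C$.

The class $\mathcal C$ *defines all paths* if there are finitely many unary labels and existential formulas $\nu(x)$ and $\varphi(x,y)$ with the following property: every finite path arises in some labeled graph of $\mathcal C$, with its vertices defined by $\nu$ and its edges by $\varphi$. This is also called existentially transducing all paths. Any class containing all paths is an example.

**Theorem 3** *Suppose $\mathcal C$ defines all paths. For every $\gamma$ and every $\eta>0$ there is a domain over $\mathcal C$ in which no conservative run produces a complete policy, and every conservative run satisfies*

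$$\|V^*-V_n\|\ge\gamma^{n+1}\quad\text{and}\quad\|V^*-V_n\|\ge(1-\eta)\|V^*-V_n^{VI}\|\qquad\text{for all } n\ge1.$$

*Proof:* Write $\nu(x)\wedge\nu(y)\wedge\varphi(x,y)$ as $\exists\vec z\,\psi(x,y,\vec z)$, with $\psi$ quantifier-free. Choose $K\ge\max(2,1/\eta)$.

We build a gated domain whose unary predicates are the labels, $At$ and $End$. Its only inner mode is *goal*, which is absorbing with reward $K(1-\gamma)$. Besides $Quit$ there is one schema, $Move(x,y,\vec z)$. In *wait* it has no effect unless $At(x)\wedge\psi(x,y,\vec z)$ holds. In that case it makes $At$ true of $y$ alone, and it enters *goal* if $End(y)$ holds.

Let $s$ be a *wait* state in which the formulas define a path with $n+1$ edges, $At$ marks only one end, and $End$ marks only the other. Then $d(s)=n+1$, and $V^*(s)\ge1+(K-1)\gamma^{n+1}$. By Lemma 4, no policy of the first $n$ iterations is complete, and

$$V^*(s)-V_n(s)\ge(K-1)\gamma^{n+1}.$$

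On the other hand $V^*\le K$, so $\|V^*-R\|\le\gamma K$. By (1), $\|V^*-V_n^{VI}\|\le K\gamma^{n+1}$. ∎

The same proof applies when the states are directed paths, with $At$ true of one vertex, $End$ true of the last, and $\psi$ the edge relation. There the policy "move forward if possible, and otherwise quit" is optimal, while $V^*$ takes infinitely many values. This is the situation that motivated relational policy iteration, so a simple optimal policy does not by itself make RMPI faster than VI.

Dumas and Lopez (2026, Theorems 5 and 6) proved the following: if a graph class is closed under induced subgraphs, has bounded clique-width, and is not labeled wqo, then it defines all paths. Together with Ding's theorem, this shows that Theorems 1 and 3 leave no gap for two families of classes.

**Corollary 1** *Let $\mathcal C$ be closed under subgraphs, or closed under induced subgraphs and of bounded clique-width. Conservative runs reach a complete policy on every domain over $\mathcal C$ if and only if $\mathcal C$ is labeled wqo.*

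*Proof:* If $\mathcal C$ is labeled wqo, encode state-action pairs by labels as in Section 4 and apply Theorem 1. Suppose it is not. If $\mathcal C$ is closed under subgraphs, then it contains all paths by Ding's theorem. In the other case it defines all paths by the theorem of Dumas and Lopez. Theorem 3 applies in both cases. ∎

### 5.4 Domains with Unary Predicates

It remains to ask how large the number $N$ in Theorem 1 can be. We use two-counter machines, whose halting problem is undecidable (Minsky, 1967). An instruction increments a counter, tests a counter, or halts. A test decrements the counter and takes its positive branch if the counter is positive, and otherwise takes its zero branch. The machine starts with empty counters at a non-halting instruction $\ell_0$, to which no instruction leads.

Conditions in a FODD cannot force the agent to respect a zero test. We let the agent cheat, but cheating destroys part of a stock of objects. The stock serves to postpone a fine that follows a random audit. Halting reduces the fine, but by no more than the loss of one object increases it.

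Given a machine $P$, we define a gated domain $D_P$. The unary predicates are $Fuel$, $Stock$, $C_1$ and $C_2$. The schemas are $Quit$, $Add(x)$, $Play$ and $Step(x,y)$. The inner modes are the non-halting instructions of $P$, together with *halt*, *audit*, *heavy* and *light*. The transitions are as follows.

1. In *wait*, $Add(x)$ makes $Fuel(x)$ true and $Step$ does nothing. $Play$ empties $Stock$, $C_1$ and $C_2$, and enters the mode $\ell_0$.

2. At a non-halting instruction $\ell$, the action $Step(x,y)$ is *legal* if $Fuel(x)$ holds. All other actions lead to *heavy*. A legal action has three effects.
   - If $\ell$ tests counter $i$ and $C_i(y)$ holds, then $y$ leaves $C_i$ and the positive branch is taken. If $\ell$ tests counter $i$ and $C_i(y)$ fails, then all objects of $C_i$ leave both $C_i$ and $Stock$, and the zero branch is taken.
   - The object $x$ leaves $Fuel$ and joins $Stock$. It also joins $C_i$ if $\ell$ increments counter $i$.
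   - The new mode is the next instruction with probability $1/2$, and *audit* otherwise.

3. In *audit* and *halt*, an action $Step(x,y)$ with $Stock(x)$ removes $x$ from $Stock$ and keeps the mode. All other actions lead from *audit* to *heavy*, and from *halt* to *light*.

4. The modes *heavy* and *light* are absorbing.

All these effects are quantifier-free. Put $b=\gamma^3/(4-2\gamma^2)$. Then $0<b<\gamma/2$, and for every $k$,

$$\frac\gamma2\left(\frac{\gamma^{k+2}}2+b\gamma^{k+1}\right)=b\gamma^k. \tag{4}$$

The reward is $(1-\gamma)/2$ in *heavy*, $(1-\gamma)(1-b)$ in *light*, $1-\gamma+b$ in $\ell_0$, and $1-\gamma$ in the other inner modes.

**Lemma 5** *The state reached by $Play$ with $f$ fuel objects is good if and only if $P$ halts within $f$ steps.*

*Proof:* Define the *loss* of an inner state as $L=1-V^*$, except that $L=1+b-V^*$ in the mode $\ell_0$. The state reached by $Play$ is good exactly when its loss is less than $b$.

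The loss is $1/2$ in *heavy* and $b$ in *light*. In the other inner modes, the Bellman equation says that $L$ is $\gamma$ times the least expected loss of the next state. With $k$ objects in stock, the loss is therefore $\gamma^{k+1}/2$ in *audit* and $b\gamma^{k+1}$ in *halt*.

At a non-halting instruction, an illegal action has loss $\gamma/2>b$. Suppose a legal action leaves $k'$ objects in stock, and its successor at the next instruction has loss $L'$. Then the action has loss

$$\frac\gamma2\left(\frac{\gamma^{k'+1}}2+L'\right). \tag{5}$$

We first show that at any instruction, including *halt*, a state with $k$ objects in stock satisfies

$$L\ge b\gamma^{k+1}. \tag{6}$$

We use induction on the amount of fuel. The mode *halt* and illegal actions were treated above. A legal action uses up fuel and has $k'\le k+1$, so $L'\ge b\gamma^{k+2}$. Its loss (5) is at least $\frac\gamma2(\gamma^{k+2}/2+b\gamma^{k+2})$. This is at least $\gamma$ times the left side of (4), which proves (6).

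Call a legal action *honest* unless it takes a zero branch while the tested counter is nonempty. An honest action is available at every non-halting instruction while fuel remains. Let $s_j$ be any state reached after $Play$ by $j$ honest actions with no audit. In $s_j$ there are $j$ objects in stock and $f-j$ other objects in $Fuel$. The sets $C_1$ and $C_2$ are disjoint subsets of $Stock$. Their sizes and the mode give the configuration of $P$ after $j$ steps.

A dishonest legal action in $s_j$ adds one object to the stock and removes at least one, so $k'\le j$. By (4), (5) and (6), its loss is at least

$$\frac\gamma2\left(\frac{\gamma^{j+1}}2+b\gamma^{j+1}\right)\ge b\gamma^j. \tag{7}$$

Suppose $P$ does not halt within $f$ steps. We show that $L(s_j)\ge b\gamma^j$ by downward induction on $j$. In $s_f$ every action is illegal, and illegal actions always have loss above $b$. For $j<f$, dishonest actions are covered by (7). An honest action has $k'=j+1$ and $L'\ge b\gamma^{j+1}$, so its loss is at least $b\gamma^j$ by (4). Hence $L(s_0)\ge b$.

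Suppose $P$ halts after $H\le f$ steps. Then $L(s_H)=b\gamma^{H+1}<b\gamma^H$. By (4) and (5), honest play gives $L(s_j)<b\gamma^j$ for $j=H-1,\ldots,0$. Hence $L(s_0)<b$. ∎

If $P$ halts after exactly $H$ steps, consider a *wait* state $s$ with $H$ objects and no fuel. By Lemma 5, a shortest route to a good state uses $Add$ $H$ times and then $Play$. So $d(s)=H+1$, and Lemma 4 yields:

**Theorem 4** *Fix a rational $\gamma$. From a two-counter machine $P$ one can compute a unary domain $D_P$, with four unary predicates, four action schemas and rational data, that has the following property. If $P$ halts after $H$ steps, then no conservative run produces a complete policy in its first $H$ iterations, and no conservative run with at most $H$ greedy steps converges to $V^*$.*

**Corollary 2** *Consider unary domains with rational data, and fix a computable conservative implementation and a computable schedule.*

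*(a) A complete policy is always reached, but no computable function of the domain bounds the iteration in which this first happens.*

*(b) No algorithm that observes the run can stop it eventually on every such domain while stopping only at complete policies.*

*Proof:* The first claim is Theorem 1. Given a computable bound $B$, Theorem 4 shows that if $P$ halts, it does so in fewer than $B(D_P)$ steps. This would decide the halting problem. An algorithm as in (b) would give such a bound, namely the iteration in which it stops the run. ∎

An oracle for the halting problem is also enough to compute a valid $N$ for these domains, when all interpretations are states. Each instance is a finite MDP, so its optimal actions are computable. If a given $k$ fails in Lemma 3, a search over states and $k$-selections will discover this. The oracle therefore finds a valid $k$, from which $\delta$ and $N$ can be computed using $\|V^*-R\|\le\|R\|/(1-\gamma)$.

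## 6 Discussion and Future Work

The overestimate in relational policy evaluation lets large states reuse actions found in small ones. In wqo domains this makes finitely many greedy steps sufficient, which exact evaluation does not achieve. For conservative implementations the improvement has two limits. The number of greedy steps has no computable bound even in unary domains, and the worst-case gain over VI disappears once the states define arbitrarily long paths. Holding the policy fixed during evaluation changes none of these conclusions.

Our bounds count greedy steps and do not measure running time. By Lemma 2, RMPI never beats VI when all steps are counted equally, so any saving in time depends on evaluation steps being cheaper. Corollary 2 concerns exact completeness and does not affect the usual stopping test for $\epsilon$-optimality.

Several questions remain. The domain $D_P$ has actions that change many objects at once. We do not know whether $N$ is computably bounded when actions affect only their arguments, as in the examples of Wang and Khardon. Corollary 1 also leaves open where the dividing line falls for other graph classes. Finally, Lemma 4 suggests studying reductions that enlarge menus on purpose, trading more expensive evaluation steps for fewer greedy ones.
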